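\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prob}{Problem}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\eps}{\epsilon}
\newcommand{\ot}{\otimes}

\title{Quantum identity testing via Pauli measurements:\\
the exact order for two outcomes,\\ and an exponential saving with Pauli bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that testing whether two unknown $n$-qubit states are equal or $\eps$-far in trace distance with two-outcome Pauli measurements takes $\Theta(n4^n/\eps^2)$ copies adaptively and $\Theta(n^24^n/\eps^2)$ copies nonadaptively. If all $n$ bits of a Pauli basis measurement are kept, $O(\gamma^n/\eps^2)$ copies suffice for a constant $\gamma<\sqrt{12}<3.47$. For the Hilbert--Schmidt version of the problem, $\sqrt{12}$ is the exact base.
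\end{abstract}

\section{Introduction}

Comparing the outputs of two quantum devices is cheaper than learning them. For $n$-qubit states and trace distance $\eps$, the comparison takes $\Theta(2^n/\eps^2)$ copies with joint measurements \cite{OW15,BOW19}, and $\Theta(8^{n/2}/\eps^2)$ copies if each copy is measured separately \cite{BCL20,Yu21,CHLL22}. Both schemes use entangling operations.

Yu \cite{Yu20} studied the problem for two-outcome Pauli measurements, which need no such operations. He proved that $O(n^44^n/\eps^2)$ copies suffice, noted that $n^4$ can be lowered to $n^{3+\mu}$ for any $\mu>0$, and gave a lower bound of $\Omega(4^n/\eps^2)$. Liu and Acharya \cite{LA24} showed that the complexity is $\Theta(4^n/\eps^2)$ for arbitrary nonadaptive two-outcome measurements when one state is known. That lower bound was extended to adaptive testers in \cite{ADLY26}. The polynomial factor for Pauli measurements was left undetermined.

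Measuring every qubit in a Pauli basis gives $n$ bits, of which a two-outcome measurement keeps one parity. Acharya, Dharmavarapu, Liu and Yu \cite{ADLY26} showed that, with all the bits, testing against the maximally mixed state takes $\tilde\Theta(10^{n/2}/\eps^2)$ copies. Their test relies on the outcomes being uniform under the null hypothesis. For two unknown states, we know of no earlier bound for single-qubit measurements that is better than Yu's.

This leaves two questions. What is the polynomial in Yu's theorem? And does the base $4$ survive when all the bits are kept?

\subsection{Our results}

\begin{prob}\label{prob}
Given $0<\eps\le2$ and copies of two unknown $n$-qubit states $\rho$ and $\sigma$, decide with probability at least $2/3$ whether $\rho=\sigma$ or $\|\rho-\sigma\|_1>\eps$.
\end{prob}

\begin{thm}\label{thm:two}
For $\eps\le10^{-6}$, the sample complexity of Problem~\ref{prob} with two-outcome Pauli measurements is
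\[
\Theta\Big(\frac{n\,4^n}{\eps^2}\Big)\ \text{for adaptive testers},\qquad
\Theta\Big(\frac{n^2\,4^n}{\eps^2}\Big)\ \text{for nonadaptive testers}.
\]
The upper bounds hold for all $\eps$. The lower bounds hold even if $\sigma=I/2^n$ is known.
\end{thm}

In particular the polynomial factor cannot be removed, and Pauli observables are strictly weaker than general two-outcome measurements. Keeping all the bits saves an exponential factor.

\begin{thm}\label{thm:basis}
There is a constant $\gamma<\sqrt{12}$ such that Problem~\ref{prob} can be solved with $O(\gamma^n/\eps^2)$ copies and adaptive Pauli basis measurements.
\end{thm}

The tests of \cite{Yu20,ADLY26} use the trace distance only through the inequality
\[
\|\rho-\sigma\|_1\le D(\rho,\sigma):=2^{n/2}\|\rho-\sigma\|_2 .
\]
For two unknown states this route leads exactly to the base $\sqrt{12}$.

\begin{thm}\label{thm:hs}
Let $\eps\le1$. With adaptive Pauli basis measurements, distinguishing $\rho=\sigma$ from $D(\rho,\sigma)>\eps$ can be done with $O(n\,12^{n/2}/\eps^2)$ copies, and requires $\Omega(n^{-1/2}\,12^{n/2}/\eps^2)$ copies.
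\end{thm}

Almost all of the numerical gain over $4^n$ comes from the simple test of Theorem~\ref{thm:hs}. Our proof of Theorem~\ref{thm:basis} gives only $\gamma=\sqrt{12}\exp(-10^{-9})$, and its classical processing includes an exhaustive search. It shows that the trace distance problem has a strictly smaller base than the Hilbert--Schmidt problem. We do not determine that base, which is at least $\sqrt{10}$ by \cite{ADLY26}.

\section{Preliminaries}

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Hilbert--Schmidt and operator norms, and $|\cdot|$ for Euclidean length. The weight $|P|$ of a Pauli operator $P\in\{I,X,Y,Z\}^{\ot n}$ is its number of nonidentity factors. With $\Delta=\rho-\sigma$,
\begin{equation}\label{eq:D}
D(\rho,\sigma)^2=\sum_{P\ne I}\tr(\Delta P)^2\ge\|\Delta\|_1^2 .
\end{equation}
The qubit state with Bloch vector $r$ is $\varrho(r)=(I+r_XX+r_YY+r_ZZ)/2$.

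The \emph{two-outcome Pauli measurement} of $P$ is $\{(I\pm P)/2\}$. The \emph{Pauli basis measurement} $b\in\{X,Y,Z\}^n$ has outcomes $x\in\{\pm1\}^n$ and operators $M_{b,x}=\bigotimes_i(I+x_ib_i)/2$. A measurement of the first kind can be simulated by one of the second. All testers may be randomized. An \emph{adaptive} tester may use the outcomes on earlier copies to choose its next measurement. We count copies in the worst case. Lower bounds are for sufficiently large $n$, implied constants are absolute, and $o(1)$ terms depend only on $n$.

Suppose we can sample a random vector with mean $\mu$ and covariance $\Gamma$, and we know a number $v>0$ with $v\ge\|\Gamma\|_2$. A \emph{trial with threshold $\theta$} forms two independent averages of $t=\lceil100v/\theta\rceil$ samples each. It \emph{fires} if their inner product is at least $\theta/2$.

\begin{observation}\label{obs}
A trial fires with probability at most $0.1$ if $\mu=0$, and with probability at least $0.9$ if $|\mu|^2\ge\theta$.
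\end{observation}

Indeed, the inner product has mean $|\mu|^2$ and variance
$2\mu^T\Gamma\mu/t+\|\Gamma\|_2^2/t^2\le|\mu|^2\theta/50+\theta^2/10^4$, so Chebyshev's inequality applies.

We quote three results. In them $C$ is an absolute constant.
\begin{itemize}
\item[(F1)] \cite[(1.2), (1.10) and Theorem 1.2]{BBvH23} Let $A_i$ be Hermitian $d\times d$ matrices, $d\ge2$, and let $g_i$ be independent standard Gaussians. Put $\varsigma^2=\|\sum_iA_i^2\|$ and $w^2=\sup_{\|M\|_2\le1}\sum_i|\tr A_iM|^2$. Then
\[
\E\Big\|\sum_ig_iA_i\Big\|\le\min\big\{C\varsigma\sqrt{\log d},\ \ 2\varsigma+C\sqrt{w\varsigma}\,(\log d)^{3/4}\big\}.
\]
\item[(F2)] \cite{BL76} A probability density proportional to $e^{-|g|^2/2}$ times a log-concave function has covariance at most $I$.
\item[(F3)] \cite[Theorem 4.1]{Pin94} Let $(Y_t)$ be a martingale in a Euclidean space with $Y_0=0$. Suppose its increments have length at most $\beta$, and their conditional expected squared lengths sum to at most $Q$. Then $(\E|Y_t|^p)^{1/p}\le C(p\beta+\sqrt{pQ})$ for $p\ge2$.
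\end{itemize}

\section{Quantum Identity Testing with Two Outcomes}

This section proves Theorem~\ref{thm:two}. As in \cite{Yu20}, the upper bound comes from a test for collections. We state it for vectors so that it also applies to Pauli bases.

\subsection{Upper bound}

There are $m\ge2$ sources. A query to source $i$ returns a fresh random vector with mean $\mu_i$ and covariance $\Gamma_i$. We know positive numbers $v_i\ge\|\Gamma_i\|_2$, and $\bar v$ is their average.

\begin{lem}\label{lem:coll}
With $O(m+\bar v\log m/\eta)$ adaptive queries one can distinguish, with probability at least $0.9$, the case that all $\mu_i=0$ from the case $\frac1m\sum_i|\mu_i|^2\ge\eta$. If the $v_i$ are equal, $O(m\log m+\bar v\log^2m/\eta)$ nonadaptive queries suffice.
\end{lem}

The levels in Algorithm~\ref{alg} are Levin's work investment strategy \cite{Lev85}, as used in \cite{DK16,Yu20}. Discarding a source by a random walk is familiar from the search for a biased coin \cite{CK14,JHR16}. We add up the chances of detection over all levels, and we treat running out of queries as evidence for ``No''.

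\begin{algorithm}[ht]
\KwIn{Access to $m$ sources, the numbers $v_i$, and $\eta>0$.}
\KwOut{``Yes'' if all means vanish, ``No'' if $\frac1m\sum_i|\mu_i|^2\ge\eta$.}
$J\gets\lfloor\log_2m\rfloor+1$ and $B\gets600m+30000(J+1)\bar v/\eta$\;
Whenever a trial would take the total number of queries above $B$, return ``No''\;
\For{$j\gets0$ \KwTo $J$}{
 \For{each of $6\cdot2^j$ independent uniform indices $i$}{
  Set a counter to $1$\;
  \While{the counter is positive}{
   Run a trial on source $i$ with threshold $2^{j-1}\eta$\;
   Add $1$ to the counter if it fires, and subtract $1$ otherwise\;}}}
Return ``Yes''\;
\caption{A sequential test for collections}\label{alg}
\end{algorithm}

\begin{proof}
Consider the run without the limit $B$. If all means vanish, a counter has drift at most $-0.8$, so it reaches $0$ after at most $1.25$ trials in expectation. The expected number of queries is at most
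\[
\sum_{j=0}^J6\cdot2^j\cdot1.25\Big(2+\frac{400\bar v}{2^j\eta}\Big)\le\frac B{10}.
\]
By Markov's inequality the answer is ``Yes'' with probability at least $0.9$.

In the other case, the numbers $a_i=\min(|\mu_i|^2/\eta,m)$ have average at least $1$. Each $a_i\ge1/2$ lies in $[2^{j-1},2^j)$ for some $0\le j\le J$. Let $f_j$ be the fraction of sources with $|\mu_i|^2\ge2^{j-1}\eta$. Then
\[
\sum_j2^jf_j\ge\frac1m\sum_{i:\,a_i\ge1/2}a_i\ge\frac12 .
\]
On such a source, a counter at level $j$ never reaches $0$ with probability at least $8/9$, by the gambler's ruin formula. So the probability of ``Yes'' is at most
$\prod_j(1-\frac89f_j)^{6\cdot2^j}\le e^{-8/3}<0.1$.

For the nonadaptive test, drop the limit and replace each counter by the majority of $O(\log m)$ trials, with error at most $1/(1000m)$. Answer ``No'' if some majority fires. At most $24m$ indices are drawn, so a false ``No'' has probability at most $0.024$. A false ``Yes'' is bounded as before.
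\end{proof}

Let $\mathcal Q$ be a set of at least two Pauli operators. For $P\in\mathcal Q$, measure $P$ on $\rho$ and on $\sigma$ and subtract the outcomes. This source has mean $\tr(\Delta P)$ and variance at most $2$. Lemma~\ref{lem:coll} with $\eta=\eps^2/|\mathcal Q|$ shows that
\begin{equation}\label{eq:subset}
O(n|\mathcal Q|/\eps^2)\ \text{ copies distinguish }\ \rho=\sigma\ \text{ from }\ \sum_{P\in\mathcal Q}\tr(\Delta P)^2\ge\eps^2
\end{equation}
with probability $0.9$. The nonadaptive version costs another factor $O(n)$. Taking all $P\neq I$ and using \eqref{eq:D} gives the upper bounds of Theorem~\ref{thm:two}.

\subsection{Lower bound}

The distance can be spread over $s$ Pauli operators for $\Omega(n)$ different scales $s$. We show that a tester pays for each scale separately. Let $\sigma=I/2^n$, whose measurements the tester can simulate. Put
\[
m=4^n-1,\qquad \mathcal S=\{4^k: k\in\mathbb Z,\ 0.6n\le k\le0.75n\},\qquad \delta_s=\frac{10^3\eps}{\sqrt s}.
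\]
For $s\in\mathcal S$, include each $P\ne I$ in a set $G$ independently with probability $s/m$. With independent uniform signs $\xi_P$, define
\[
\Xi=\sum_{P\in G}\xi_PP,\qquad\rho=\frac{I+\delta_s\Xi}{2^n}.
\]
We check validity by (F1), as was done for tomography in \cite{ADLY25}. With probability $1-o(1)$ we have $s/2\le|G|\le2s$. For such $G$ we have $\varsigma^2=|G|$ and $w^2=2^n$. Replacing Gaussians by signs costs a factor at most $\sqrt{\pi/2}$. Since $s\ge2^{1.2n}$, we get $\E_\xi\|\Xi\|\le4\sqrt s$ for large $n$. So with probability at least $0.98$, both $\|\Xi\|\le400\sqrt s$ and $|G|\ge s/2$. On this event $\rho$ is a state, and
\[
\|\rho-\sigma\|_1\ge\frac{\delta_s\tr\Xi^2}{2^n\|\Xi\|}=\frac{\delta_s|G|}{\|\Xi\|}>\eps .
\]

Regard $P$ as a $\pm1$ coin, with mean $\delta_s\xi_P$ if $P\in G$ and mean $0$ otherwise. This makes sense even when $\rho$ is not a state. Let $\PP_s$ be the resulting law of the tester's seed and outcomes, averaged over $G$ and $\xi$. Let $\PP_0$ be the law when all coins are fair. A correct tester with $N$ copies satisfies
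\begin{equation}\label{eq:tv}
\TV(\PP_0,\PP_s)\ge\tfrac13-0.02>0.3\qquad\text{for every }s\in\mathcal S.
\end{equation}
Define $\theta_s$ by $\tanh\theta_s=\delta_s$. After $t$ tosses with sum $y$, the likelihood ratio of a coin in $G$, averaged over its sign, is
\[
L_s(t,y)=\frac{\cosh(\theta_sy)}{\cosh^t\theta_s}.
\]
A further outcome $x$ multiplies it by $1+x\delta_s\tanh(\theta_sy)$.

\paragraph{Adaptive testers.}
We account for information coin by coin, in the spirit of \cite{LV21}. The key point is that one toss is useful at only a bounded number of scales.

\begin{lem}\label{lem:scales}
For integers $t\ge|y|$, we have $\sum_{s\in\mathcal S}\tanh^2(\theta_sy)\,\mathbf 1\{|\log L_s(t,y)|\le1\}\le25$.
\end{lem}

\begin{proof}
Convexity of $\tanh^{-1}$ on $[0,1)$ gives $\theta_{4s}\le\theta_s/2$. So the terms with $\theta_s|y|\le4$ sum to at most $16\cdot\frac43<22$. Suppose $\theta_s|y|>4$ and $|\log L_s|\le1$. From $|u|-\log2\le\log\cosh u\le|u|$ we get
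\[
\tfrac12\theta_s|y|\le t\log\cosh\theta_s\le\tfrac54\theta_s|y|.
\]
Since $\theta_s\le1$, we have $\theta_s^2/4\le\log\cosh\theta_s\le\theta_s^2/2$. Hence $|y|/t\le\theta_s\le5|y|/t$, which holds for at most three $s$.
\end{proof}

Fix $s$. For every coin $P$, follow $L_s$ along its tosses, and freeze the value the first time that $|\log L_s|>1$. Let $\ell_P$ be the final value and put $e_{P,s}=\E_0[-\log\ell_P]$. Under $\PP_0$ the frozen process is a martingale of mean one. A toss made before freezing raises its negative logarithm, in conditional expectation, by
\[
-\tfrac12\log\big(1-\delta_s^2\tanh^2(\theta_sy)\big)\le\delta_s^2\tanh^2(\theta_sy).
\]
Put $E_s=\frac sm\sum_Pe_{P,s}$. Since $s\delta_s^2=10^6\eps^2$, applying Lemma~\ref{lem:scales} to each toss gives
\begin{equation}\label{eq:total}
\sum_{s\in\mathcal S}E_s\le25\cdot10^6\,\frac{\eps^2N}m .
\end{equation}

The function $u-1-\log u$ is nonnegative, and it exceeds $1/3$ when $|\log u|>1$. As $\E_0\ell_P=1$, coin $P$ freezes with $\PP_0$-probability at most $3e_{P,s}$. Now condition on $G$ and write $e_G=\sum_{P\in G}e_{P,s}$. Each toss changes at most one factor of the product of the frozen processes, so that product is a martingale. Thus $\prod_{P\in G}\ell_P$ is the density, relative to $\PP_0$, of a law $\mathbb Q$ with $\mathrm{KL}(\PP_0\|\mathbb Q)=e_G$. It equals the true likelihood ratio unless a coin in $G$ freezes. Using $\TV(\PP_0,\PP)=\E_0(1-d\PP/d\PP_0)_+$ and Pinsker's inequality,
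\[
\TV\big(\PP_0,\PP_s(\,\cdot\mid G)\big)\le3e_G+\sqrt{e_G/2}.
\]
Averaging over $G$ and using \eqref{eq:tv} gives $0.3\le3E_s+\sqrt{E_s/2}$. So $E_s\ge1/25$ for every $s$. Since $|\mathcal S|=\Omega(n)$, \eqref{eq:total} yields $N=\Omega(n4^n/\eps^2)$.

\paragraph{Nonadaptive testers.}
We may assume $N\le n^2m/\eps^2$. Fix the seed and let $t_P$ be the number of tosses of $P$. The data from different coins are then independent under $\PP_s$. Call $P$ \emph{light} if $t_P\le T_s:=n/(8\delta_s^2)$. We have
\[
\E_0L_s^2=\tfrac12\big[(1+\delta_s^2)^t+(1-\delta_s^2)^t\big]\le e^{t\delta_s^2},
\]
and the likelihood ratio of one coin under $\PP_s$ is $1+\frac sm(L_s-1)$. So the $\chi^2$-divergence of all light coins from fair coins satisfies
\[
\log(1+\chi^2)\le\frac{s^2}{m^2}\sum_{P\text{ light}}\big(e^{t_P\delta_s^2}-1\big)
\le\frac{s^2}{m^2}\,e^{n/8}\delta_s^2N\le10^6n^2e^{n/8}\,\frac sm=o(1),
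\]
because $s/m\le2^{1-n/2}$. The remaining coins are fair unless one of them lies in $G$. Averaging over the seed, \eqref{eq:tv} gives
\[
\frac sm\,\E\,\#\{P:t_P>T_s\}\ge0.3-o(1)\ge\frac14 .
\]
The $T_s$ grow geometrically with ratio $4$, so $\sum_sT_s\mathbf 1\{t_P>T_s\}\le\frac43t_P$. Therefore
\[
\frac43N\ge\sum_{s\in\mathcal S}\frac{mT_s}{4s}=\frac{|\mathcal S|\,nm}{32\cdot10^6\eps^2}=\Omega\Big(\frac{n^24^n}{\eps^2}\Big).
\]
This completes the proof of Theorem~\ref{thm:two}.

\section{Quantum Identity Testing with Pauli Bases}

Now each basis is a source. Its variance depends on the unknown states, and can differ by an exponential factor between bases. We estimate these variances first and then run Algorithm~\ref{alg}.

\subsection{Upper bound in Hilbert--Schmidt distance}

Averages over $b\in\{X,Y,Z\}^n$ and $z\in\{\pm1\}^n$ are uniform. Let $b^S$ be the Pauli operator equal to $b_i$ on $S\subseteq[n]$ and to $I$ elsewhere. For Hermitian $A$ put
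\[
\tilde A(b,z)=\tr\Big[A\bigotimes_i(I+\sqrt3z_ib_i)\Big].
\]
Expanding the product, and noting that $P$ is of the form $b^S$ with probability $3^{-|P|}$, gives
\begin{equation}\label{eq:iso}
\E_z\tilde A(b,z)^2=\sum_S3^{|S|}\tr(Ab^S)^2,\qquad
\E_{b,z}\tilde A\tilde B=2^n\tr(AB).
\end{equation}
Up to the term $S=\emptyset$, the first quantity is the Pauli influence of \cite{ADLY26}. Encode an outcome $x$ by the vector $\phi(x)$ with coordinates
\[
\phi(x)_z=2^{-n/2}\prod_i(1+\sqrt3x_iz_i).
\]
Then $\langle\phi(x),\phi(y)\rangle=\prod_i(1+3x_iy_i)$ and $|\phi(x)|^2=4^n$. Up to scaling, this is the kernel used for overlap estimation in \cite{Elb20}. Its worst-case variance in that task is studied in \cite{HWX26}.

For a Hermitian matrix $\tau$ define
\[
A_b=\sum_x\tr(\tau M_{b,x})\,\phi(x)\phi(x)^T,\qquad
\pi_\tau(b,z)=36^{-n}\sum_{z'}A_b(z,z')^2 .
\]
The measure $\pi_\tau$ records which coordinates carry the variance. Multiplying out,
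\begin{equation}\label{eq:pi}
\pi_\tau(b,z)=36^{-n}\sum_{x,y}\tr(\tau M_{b,x})\tr(\tau M_{b,y})\prod_i\big(5+3x_iy_i+2\sqrt3z_i(x_i+y_i)\big).
\end{equation}
For any set $L$ of pairs $(b,z)$, the map $\tau\mapsto\sqrt{\pi_\tau(L)}$ is a seminorm, because $A_b$ is linear in $\tau$. It is monotone on positive semidefinite matrices, because each factor of the product over $i$ in \eqref{eq:pi} is positive. Let $\mathbb F$ swap two qubits, so that $X\ot X+Y\ot Y+Z\ot Z=2\mathbb F-I$. Summing \eqref{eq:pi} shows that the total mass of $\pi_\tau$ is
\begin{equation}\label{eq:omega}
\omega(\tau):=\tr\big[(\tau\ot\tau)\,\Pi^{\ot n}\big],\qquad
\Pi=\frac{5I+X\ot X+Y\ot Y+Z\ot Z}6=\frac{2I+\mathbb F}3 .
\end{equation}
Here each $\Pi$ acts on corresponding qubits of the two copies. Since $0\preceq\Pi\preceq I$, every state has $\omega(\tau)\le1$.

In the tests we take $\tau=(\rho+\sigma)/2$, which we can sample by choosing one of the two states at random. For later use we allow known weights $W(b,z)\in(0,1]$, and write
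\[
d_b=\E_z\,W(b,z)\tilde\Delta(b,z)^2 .
\]

\begin{lem}\label{lem:weighted}
Let $V,\eta>0$ and an integer $m\ge2$ be given. There is a test that always uses
\[
O\big(m\lceil4^n/V\rceil\log m+V\log m/\eta\big)
\]
copies and has the following property. If $12^n\sum_{b,z}W(b,z)^2\pi_\tau(b,z)\le V^2$, it distinguishes $\rho=\sigma$ from $\E_b\min(d_b/\eta,m)\ge1$ with error at most $0.13$.
\end{lem}

\begin{proof}
Let $\phi_b(x)_z=\sqrt{W(b,z)}\,\phi(x)_z$. Source $b$ measures $\rho$ and $\sigma$ in basis $b$, obtains $x$ and $y$, and returns $\phi_b(x)-\phi_b(y)$. Its mean has squared length $d_b$. Let $A_b'=\sum_x\tr(\tau M_{b,x})\phi_b(x)\phi_b(x)^T$ and $u_b=\|A_b'\|_2$. The covariance of the source is at most $2A'_b$, so its Hilbert--Schmidt norm is at most $2u_b$. By the inequality $2WW'\le W^2+W'^2$ and the symmetry of $A_b$,
\[
\E_bu_b^2=\E_b\sum_{z,z'}W(b,z)W(b,z')A_b(z,z')^2\le12^n\sum_{b,z}W^2\pi_\tau\le V^2 .
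\]

Draw $400m$ independent uniform bases as the sources. In the second case of the lemma, the variable $\min(d_b/\eta,m)$ has mean at least $1$ and variance at most $m$ times its squared mean. By Chebyshev's inequality, the drawn $d_b$ have average at least $\eta/2$, except with probability $0.01$.

Next we estimate $u_b$ for each drawn basis. Let $k(x,y)=\langle\phi_b(x),\phi_b(y)\rangle^2$. For independent outcomes $x,y$ of $\tau$ in basis $b$,
\[
\E k=u_b^2,\qquad0\le k\le16^n,\qquad\E_yk(x,y)=\phi_b(x)^TA'_b\phi_b(x)\le4^nu_b .
\]
Take two independent lists of $t=\lceil100\cdot4^n/V\rceil$ outcomes and average $k$ over the $t^2$ pairs. This estimate has mean $u_b^2$ and variance at most
\[
\frac2t\,\E_x(\E_yk)^2+\frac{\E k^2}{t^2}\le\frac{2\cdot4^nu_b^3}t+\frac{16^nu_b^2}{t^2}.
\]
So if $u_b\ge V$, it is at least $u_b^2/2$ with probability $0.9$. Let $\hat u_b^2$ be the median of an odd number $O(\log m)$ of such estimates, and put $v_b=2\max(V,\sqrt2\,\hat u_b)$. Except with probability $0.01$, every source has $v_b\ge2u_b$.

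A median of nonnegative numbers is at most twice their average. Hence $\E v_b^2\le4V^2+16\,\E_bu_b^2\le20V^2$, and $\bar v\le45V$ except with probability $0.01$. If $\bar v>45V$, stop and answer arbitrarily. Otherwise run Algorithm~\ref{alg} with $\eta/2$.
\end{proof}

Take $W=1$, $V=12^{n/2}$, $m=3^n$ and $\eta=\eps^2$. The variance condition holds because $\omega(\tau)\le1$. By \eqref{eq:iso}, $\E_bd_b=D(\rho,\sigma)^2$. There are only $m$ bases, so $\E_bd_b\ge\eta$ implies $\E_b\min(d_b/\eta,m)\ge1$. Finally, $3^n4^n/V=12^{n/2}$. This proves the upper bound of Theorem~\ref{thm:hs}.

\subsection{Upper bound in trace distance}

Pure product states have $\omega=1$, the largest possible value. We show that any nearly maximal variance is caused by a small number of product states. Their variance sits on coordinates that matter little for the trace norm, so those coordinates can be given a small weight.

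For a table of signs $\chi\in\{\pm1\}^{[n]\times\{X,Y,Z\}}$ define the half-space
\[
H_\chi=\Big\{(b,z):\sum_iz_i\chi_{i,b_i}\ge n/5\Big\}.
\]

\begin{lem}\label{lem:half}
If $U$ is Hermitian and $\|U\|\le1$, then $\E_{b,z}\mathbf 1_{H_\chi}(2^{-n}\tilde U)^2\le e^{-0.01n}$.
\end{lem}

\begin{proof}
Let $\lambda=0.1$ and $\kappa=\tanh\lambda$. For qubit $i$ put $e=(\chi_{i,X},\chi_{i,Y},\chi_{i,Z})/\sqrt3$ and $R_i=\varrho(\kappa e)$. Write a one-qubit Hermitian matrix as $A=u_0I+u_XX+u_YY+u_ZZ$. Let $u_e$ be the component of $(u_X,u_Y,u_Z)$ along $e$, and $u_\perp$ the orthogonal part. Then
\begin{align*}
\E_{b,z}(1+\kappa z\chi_{i,b})(u_0+\sqrt3zu_b)^2&=u_0^2+u_e^2+2\kappa u_0u_e+|u_\perp|^2,\\
\tr(R_i^{1/2}AR_i^{1/2}A)&=u_0^2+u_e^2+2\kappa u_0u_e+|u_\perp|^2/\cosh\lambda .
\end{align*}
Both quadratic forms are positive semidefinite, and the first is at most $\cosh\lambda$ times the second. Such inequalities are preserved by tensor products. Since $e^{\lambda y}=(1+\kappa y)\cosh\lambda$ for $y=\pm1$, with $R=\bigotimes_iR_i$ we get
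\[
\E_{b,z}\,e^{\lambda\sum_iz_i\chi_{i,b_i}}(2^{-n}\tilde U)^2\le(\cosh\lambda)^{2n}\tr(R^{1/2}UR^{1/2}U)\le e^{\lambda^2n}.
\]
The last step uses Cauchy--Schwarz and $\|R^{1/2}\|_2=1$. On $H_\chi$ the exponential on the left is at least $e^{0.02n}$.
\end{proof}

Let $h(\tau)$ be the maximum of $\tr(\tau\psi)$ over pure product states $\psi$. The quantity $\omega$ is a variant of the acceptance probability of the product test \cite{HM13}. We need a soundness bound for it at exponentially small values. The first estimate in the proof follows the inductive method of \cite{SW22}.

\begin{lem}\label{lem:prod}
Let $0<\alpha\le1$ and $c=\alpha^2/14$. Every $\tau\succeq0$ on $n$ qubits satisfies
\[
\omega(\tau)\le\big(e^{\alpha n}h(\tau)\big)^c(\tr\tau)^{2-c}.
\]
\end{lem}

\begin{proof}
For $n=0$ both sides equal $\tau^2$. For the inductive step assume $\tr\tau=1$, and let $a$ be the Bloch vector of the first qubit. For $|r|\le1$ put $\tau_r=\tr_1[(\varrho(r)\ot I)\tau]$. Then $\tau_r\succeq0$, $h(\tau_r)\le h(\tau)$, and $\tr\tau_r=p_r:=(1+a\cdot r)/2$. By induction,
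\[
\omega(\tau_r)\le Kp_r^{2-c},\qquad K=\big(e^{\alpha(n-1)}h(\tau)\big)^c .
\]
We must show $\omega(\tau)\le Ke^{\alpha c}$.

Suppose first that $1-|a|^2\le\alpha^2$. Choose a unit vector $r$ with $a\cdot r=|a|$. Since $0\preceq\Pi\preceq I$, we have $\omega(\tau)\le\omega(\tr_1\tau)=\omega(\tau_r+\tau_{-r})$. The triangle inequality for $\sqrt\omega$ and then Jensen's inequality give
\[
\omega(\tau)\le K\big(p_r^{1-c/2}+p_{-r}^{1-c/2}\big)^2\le K\big(\sqrt{p_r}+\sqrt{p_{-r}}\big)^{2c}
=K\big(1+\sqrt{1-|a|^2}\big)^c\le Ke^{\alpha c}.
\]

Suppose now that $1-|a|^2>\alpha^2$. Let $r$ be uniform on the six vectors of length $\sqrt{3/5}$ along the coordinate axes. Then $\Pi=\frac{10}3\E_r\,\varrho(r)\ot\varrho(r)$ and $p_r\ge1/9$. Hence
\[
\omega(\tau)=\frac{10}3\E_r\,\omega(\tau_r)\le\frac{10}3K9^c\,\E_rp_r^2=K9^c\,\frac{5+|a|^2}6\le K9^ce^{-\alpha^2/6}\le K.\qedhere
\]
\end{proof}

Fix
\[
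\alpha=0.004,\qquad\Lambda=e^{2\alpha n},\qquad\zeta=\exp(-2\cdot10^{-9}n).
\]
Let $\mathcal H$ be the family of unions of at most $\Lambda$ half-spaces $H_\chi$, including the empty union.

\begin{lem}\label{lem:cover}
For every state $\tau$ there is $H\in\mathcal H$ with $\pi_\tau(H^c)\le16\zeta^2$.
\end{lem}

\begin{proof}
First let $\psi$ be a pure product state with Bloch vectors $a_i$. By \eqref{eq:pi}, $\pi_\psi$ is a product probability measure with factors $(5+3a_{i,b_i}^2+4\sqrt3z_ia_{i,b_i})/36$. Let $\chi=\chi(\psi)$ list the signs of the coordinates of the $a_i$, with zero counted as positive. Under $\pi_\psi$, the variable $z_i\chi_{i,b_i}$ has mean
\[
\tfrac{2\sqrt3}9\big(|a_{i,X}|+|a_{i,Y}|+|a_{i,Z}|\big)\ge\tfrac{2\sqrt3}9 .
\]
Hoeffding's inequality gives $\pi_\psi(H_{\chi(\psi)}^c)\le\exp\big(-\frac n2(\frac{2\sqrt3}9-\frac15)^2\big)\le e^{-0.017n}$.

For general $\tau$ we use matching pursuit \cite{MZ93}. Start from $C_0=\sqrt\tau$. As long as some pure product state $\psi_j$ has $c_j:=\|\psi_jC_{j-1}\|_2^2>1/\Lambda$, put $C_j=(I-\psi_j)C_{j-1}$. This lowers the squared Hilbert--Schmidt norm by $c_j$. So $\sum_jc_j\le1$, and the process stops after $\ell\le\Lambda$ steps. The remainder $\tau'=C_\ell C_\ell^\dagger$ has $\tr\tau'\le1$ and $h(\tau')\le1/\Lambda$. By Lemma~\ref{lem:prod}, $\omega(\tau')\le e^{-\alpha^3n/14}\le\zeta^2$.

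Since $C_0=C_\ell+\sum_j\psi_jC_{j-1}$, Cauchy--Schwarz gives $\tau\preceq2\tau'+2\Lambda\sum_jc_j\psi_j$. Take $H=\bigcup_jH_{\chi(\psi_j)}$. By monotonicity and the triangle inequality,
\[
\sqrt{\pi_\tau(H^c)}\le2\sqrt{\omega(\tau')}+2\Lambda e^{-0.0085n}\le4\zeta.\qedhere
\]
\end{proof}

\begin{algorithm}[ht]
\KwIn{Copies of $\rho$ and $\sigma$, and $\eps>0$.}
\KwOut{``Yes'' if $\rho=\sigma$, ``No'' if $\|\rho-\sigma\|_1>\eps$.}
1. Run the test \eqref{eq:subset}, with $\eps/2$, on the set $\mathcal Q$ of Pauli operators of weight above $0.99n$\;
2. For $\tau=(\rho+\sigma)/2$, estimate $\pi_\tau(H^c)$ to within $\zeta^2$ for all $H\in\mathcal H$, and choose an $H$ with the smallest estimate\;
3. Put $W=\zeta$ on $H$ and $W=1$ elsewhere. Run the test of Lemma~\ref{lem:weighted} with $V=\sqrt{19}\,\zeta\,12^{n/2}$, $m=\lceil2\cdot3^{0.99n}/\zeta\rceil$ and $\eta=\eps^2/4$\;
Return ``Yes'' if both tests do, and ``No'' otherwise\;
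\caption{Identity testing with Pauli bases}\label{alg2}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:basis}]
We analyze Algorithm~\ref{alg2}.

\emph{Copies.} We have $|\mathcal Q|\le3^n\sum_{j\le0.01n}\binom nj\le3.2^n$, so Step 1 uses $O(n\,3.2^n/\eps^2)$ copies.

For Step 2, measure two copies of $\tau$ in the same uniform basis $b$, with outcomes $x,y$. By \eqref{eq:pi},
\[
12^{-n}\sum_{z:\,(b,z)\notin H}\ \prod_i\big(5+3x_iy_i+2\sqrt3z_i(x_i+y_i)\big)
\]
is an unbiased estimate of $\pi_\tau(H^c)$ with values in $[0,(4/3)^n]$. Also $|\mathcal H|\le(8^n+1)^\Lambda$. By Hoeffding's inequality and a union bound, $O(n\Lambda(16/9)^n\zeta^{-4})=O(2^n)$ repetitions make all the estimates accurate with probability $0.99$.

Step 3 uses $O(n\,3^{-0.01n}\zeta^{-2}12^{n/2}+n\zeta\,12^{n/2}/\eps^2)$ copies. The total is $O(n\zeta\,12^{n/2}/\eps^2)$, which is $O(\gamma^n/\eps^2)$ for $\gamma=\sqrt{12}\exp(-10^{-9})$.

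\emph{Equal states.} When Step 2 succeeds, Lemma~\ref{lem:cover} gives $\pi_\tau(H^c)\le18\zeta^2$. Then $\sum W^2\pi_\tau\le19\zeta^2$, so the variance condition of Lemma~\ref{lem:weighted} holds, whether or not $\rho=\sigma$. If $\rho=\sigma$, the error probability is at most $0.1+0.01+0.13<1/3$.

\emph{Far states.} Let $\|\Delta\|_1>\eps$. If $\sum_{P\in\mathcal Q}\tr(\Delta P)^2\ge\eps^2/4$, Step 1 rejects with probability $0.9$. Assume the contrary, and put $\bar d=\E_bd_b$. Choose a Hermitian $U$ with $\|U\|\le1$ and $\tr(U\Delta)=\|\Delta\|_1$. By \eqref{eq:iso}, Cauchy--Schwarz and Lemma~\ref{lem:half},
\[
\eps^2<\big(\E_{b,z}\tilde\Delta\,2^{-n}\tilde U\big)^2\le\bar d\;\E_{b,z}\frac{(2^{-n}\tilde U)^2}W
\le\bar d\,\Big(1+\frac{\Lambda e^{-0.01n}}\zeta\Big)\le2\bar d .
\]
It remains to see that $d_b$ is not concentrated on too few bases. Since $W\ge\zeta$, we have $D(\rho,\sigma)^2\le\bar d/\zeta$. Since $W\le1$, \eqref{eq:iso} gives
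\[
d_b\le3^{0.99n}D(\rho,\sigma)^2+r_b\le\frac{m\bar d}2+r_b,\qquad
r_b:=\sum_{|S|>0.99n}3^{|S|}\tr(\Delta b^S)^2 .
\]
By our assumption $\E_br_b<\eps^2/4\le\bar d/2$. Hence $\E_b\min(d_b,m\bar d/2)\ge\bar d/2$. As $\eta\le\bar d/2$, this implies $\E_b\min(d_b/\eta,m)\ge1$. So Step 3 rejects with probability at least $0.86$.
\end{proof}

\subsection{Lower bound in Hilbert--Schmidt distance}

We finish the proof of Theorem~\ref{thm:hs}. The hard state $\sigma$ is known to the tester, and has a pure product component that is equally biased in all three bases. On one qubit let
\begin{gather*}
E=\frac{X+Y+Z}{\sqrt3},\qquad T=\frac{I+E}2,\qquad R_1=\frac{I+\frac25E}2,\\
B_0=\frac{I+2E}{\sqrt2},\qquad B_j=\frac j{\sqrt6}\quad(j\in\{X,Y,Z\}).
\end{gather*}
We use three computations.
\begin{itemize}
\item[(a)] The matrix $(2\tr B_jB_k)_{j,k}$ has diagonal $(10,\frac23,\frac23,\frac23)$. Its other entries are $\frac43$ in row and column $0$, and zero elsewhere. Its trace is $12$ and its squared Hilbert--Schmidt norm is $112$.
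\item[(b)] The matrix $\sum_j(R_1^{-1/2}B_jR_1^{-1/2})^2$ is diagonal in the eigenbasis of $E$. Its eigenvalues are $\frac{14/3}{0.49}+\frac{1/3}{0.21}=\frac{100}9$ and $\frac{2/3}{0.09}+\frac{1/3}{0.21}<9$.
\item[(c)] For $b\in\{X,Y,Z\}$, consider the matrix with entries $\sum_x\tr(B_jM_{b,x})\tr(B_kM_{b,x})/\tr(TM_{b,x})$. It equals $\left(\begin{smallmatrix}3&1\\1&1\end{smallmatrix}\right)$ on the indices $0,b$ and vanishes elsewhere. Its Hilbert--Schmidt norm is $\sqrt{12}$.
\end{itemize}
Let $J$ range over $\{0,X,Y,Z\}^n\setminus\{0^n\}$, and let $B_J=\bigotimes_iB_{J_i}$. These matrices are traceless. Put
\[
R=R_1^{\ot n},\qquad\sigma=\frac{T^{\ot n}+R}2,\qquad\lambda=2\eps\,12^{-n/2},\qquad\rho_g=\sigma+\lambda\sum_Jg_JB_J .
\]
Let $g$ be a standard Gaussian vector. By (a), $D(\rho_g,\sigma)^2$ has mean $\lambda^2(12^n-10^n)$ and variance at most $2\lambda^4112^n$. So $D(\rho_g,\sigma)>\eps$ with probability $1-o(1)$. By (b) and (F1),
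\[
\E\|R^{-1/2}(\rho_g-\sigma)R^{-1/2}\|=O\big(\sqrt n\,(25/27)^{n/2}\big)=o(1).
\]
As the prior, take $g$ conditioned on this norm being at most $1/4$. This is a symmetric convex event of probability $1-o(1)$. On it $\rho_g\succeq\sigma-R/4\succeq\sigma/2$, so $\rho_g$ is a state.

Define
\[
p_b(x)=\tr(\sigma M_{b,x}),\qquad a_{b,x}=\lambda\big(\tr B_JM_{b,x}\big)_J,\qquad F_b=\sum_x\frac{a_{b,x}a_{b,x}^T}{p_b(x)}.
\]
Since $\sigma\succeq T^{\ot n}/2$, (c) gives
\[
\|F_b\|_2\le2\lambda^212^{n/2}=8\eps^212^{-n/2}=:f .
\]
Write $M_{b,x}=|e\rangle\langle e|$ and $|w\rangle=R^{1/2}|e\rangle$, so that $|w|^2\le2p_b(x)$. For Hermitian $A$ we have $\langle w|A|w\rangle^2\le|w|^2\langle w|A^2|w\rangle$. Applying this to each $A=R^{-1/2}B_JR^{-1/2}$ and using (b),
\begin{equation}\label{eq:score}
|a_{b,x}|^2\le\lambda^2(100/9)^n|w|^4\le16\,(25/27)^np_b(x)^2 .
\end{equation}

Consider a tester that measures $N$ copies of $\rho_g$. We express its information through the posterior mean, as in \cite{ACLST22}, and then use that it has only $3^n$ measurements to choose from. Let $\bar g_t$ and $\Sigma_t$ be the posterior mean and covariance after $t$ outcomes. By symmetry $\bar g_0=0$. On the convex support of the prior, the likelihood is a product of positive affine functions of $g$. So $\Sigma_t\preceq I$ by (F2). If the next basis is $b$, outcome $x$ has conditional probability
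\[
q(x)=p_b(x)+\langle a_{b,x},\bar g_t\rangle\ge p_b(x)/2,
\]
and Bayes' rule gives $\bar g_{t+1}-\bar g_t=\Sigma_ta_{b,x}/q(x)$.

For a fixed basis $b'$, the vectors $F_{b'}^{1/2}\bar g_t$ form a martingale. By \eqref{eq:score}, its increments have squared length at most $64f(25/27)^n$. Their conditional expected squared length is at most $2\tr(F_{b'}\Sigma_tF_b\Sigma_t)\le2f^2$. Applying (F3) with $p=2n$ gives, for $t\le N$,
\[
\E\max_{b'}\bar g_t^TF_{b'}\bar g_t\le\Big(\sum_{b'}\E|F_{b'}^{1/2}\bar g_t|^{2n}\Big)^{1/n}
=O\big(n^2(25/27)^nf+nNf^2\big).
\]
At each step $\mathrm{KL}(q\|p_b)\le\chi^2(q\|p_b)=\bar g_t^TF_b\bar g_t$. By the chain rule, the relative entropy of the transcript under the prior, with respect to the transcript under $\rho=\sigma$, is
\[
O\big(n^2(25/27)^nNf+n(Nf)^2\big).
\]
For a correct tester the two transcripts have total variation distance at least $1/3-o(1)$. Pinsker's inequality therefore forces $Nf=\Omega(n^{-1/2})$, that is, $N=\Omega(n^{-1/2}12^{n/2}/\eps^2)$. This proves Theorem~\ref{thm:hs}.

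\end{document}
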